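\documentclass[aps,physrev,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\flo}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ope}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Pp}{\bm P^{\perp}}
\newcommand{\polylog}{\operatorname{polylog}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Elementary Analysis of Diagonal Truncation for Matrix Functions: Dequantization without a Logarithmic Loss in Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Diagonal truncation, introduced by Isogai, Murao, and Yamasaki, approximates a Lipschitz function of a diagonally weighted Hermitian matrix from a small principal block.
Its error guarantee rests on a general perturbation theorem of Aleksandrov and Peller, which loses a factor logarithmic in the block size.
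Here we give a short, self-contained proof that needs no such theorem.
The truncation error almost commutes with the retained block, and one resolvent identity then bounds its norm.
For the same algorithm, runtime, and success probability, this replaces the logarithmic factor by the constant $5$.
We also give a short derivation of the resulting classical sampler for optimized random features.
\end{abstract}

\maketitle

\textit{Introduction.}---
Many quantum machine learning algorithms apply a function to a large matrix through quantum singular value transformation~\cite{GSLW}.
Quantum-inspired algorithms test the resulting speedups by attempting the same task with comparable classical oracles.
The standard frameworks assume either sampling access to the matrix~\cite{Tang,Chia} or sparse access to it~\cite{GLG}.
The quantum sampler for optimized random features~\cite{YSSK} comes with neither.

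Isogai, Murao, and Yamasaki~\cite{IMY} dequantized this sampler through a general theorem on
\begin{equation}
    f(\gamma\bm I+\bm{DAD}),
\end{equation}
where $f$ is Lipschitz, the diagonal matrix $\bm D$ can be sampled, and the Hermitian matrix $\bm A$ can only be queried.
Their algorithm keeps the $s$ coordinates on which $\bm D$ is large and evaluates $f$ on that block.
It is easy to see that this changes the matrix only slightly.

However, passing from the matrix to its function is difficult, because a Lipschitz function need not be Lipschitz in the operator norm.
Reference~\cite{IMY} takes this step by invoking the bound
\begin{equation}
    \ope{f(\bm X)-f(\bm Y)}\leq C(1+\log m)L\ope{\bm X-\bm Y}
    \label{eq:AP}
\end{equation}
for $L$-Lipschitz $f$ and Hermitian $\bm X,\bm Y$, one of which has at most $m$ distinct eigenvalues.
Aleksandrov and Peller~\cite[Sec.~11]{AP11} prove Eq.~\eqref{eq:AP} with Schur multipliers and double operator integrals, and its logarithm is sharp for general perturbations.

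Here we show that diagonal truncation needs neither this theory nor the logarithm.
The algorithm makes two errors, and we treat them separately.
Query noise is small in the Frobenius norm, where Lipschitz functions cause no difficulty.
Truncation is a compression $\bm X\mapsto\bm{PXP}$ by a projection, and for compressions we prove a dimension-free bound directly.
Its proof uses only the spectral theorem for matrices and two scalar integrals.

The algorithm and the analysis of its sampling step are those of Ref.~\cite{IMY}, and the Frobenius-norm inequality is classical~\cite{Kittaneh}.
Functions of compressions have been estimated by Laptev and Safarov~\cite{LS}, for traces and functions with a bounded second derivative, and by Sobolev~\cite{Sobolev}, for ideal norms and piecewise smooth functions.
The closest result we know is the operator Zygmund inequality of Aleksandrov and Peller~\cite{AP10}, whose proof uses dyadic Fourier decompositions and triple operator integrals.
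Our compression bound can also be deduced from it, with an unspecified constant (Remark~\ref{rem:zygmund}).
Our contributions are the reduction to a compression and the elementary proof of that bound.

\textit{Problem setting.}---
We use the input model of Ref.~\cite{IMY}.
The matrix $\bm D=\operatorname{diag}(d_1,\ldots,d_n)$ is nonnegative, and the oracle $\mathrm{SQ}(\bm D)$ supplies any $d_i$, the Frobenius norm $\flo{\bm D}$, and independent indices drawn with probabilities $d_i^2/\flo{\bm D}^2$.
The matrix $\bm A\in\mathbb C^{n\times n}$ is Hermitian.
Each call to $\mathrm Q_{\epsilon_A,\delta_A}(\bm A)$ estimates one entry, and its error exceeds $\epsilon_A$ with probability at most $\delta_A$.
Calls to these oracles cost $\mathbf{sq}(\bm D)$ and $\mathbf q_{\epsilon_A,\delta_A}(\bm A)$.
Given $\gamma\in\mathbb R$ and $f:\mathbb R\to\mathbb R$, the task is to approximate $f(\bm M)$ in the operator norm, where
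\begin{equation}
    \bm M=\gamma\bm I+\bm{DAD}.
\end{equation}

\textit{Diagonal-truncation method.}---
We recall the algorithm of Ref.~\cite{IMY}.
Fix $\epsilon_D>0$ and $\delta_D\in(0,1)$, and set
\begin{equation}
    K=\flo{\bm D}^2/\epsilon_D^2,\qquad H=\{i:d_i\geq\epsilon_D\}.
\end{equation}
Draw $r=\lceil K\ln(K/\delta_D)\rceil$ indices from $\mathrm{SQ}(\bm D)$, and let $S$ consist of those that lie in $H$.
In the trivial case $K\leq1$, no $d_i$ exceeds $\epsilon_D$, and we instead put $r=0$ and $S=H=\emptyset$.
Write $s=|S|$ and $h=|H|$.

Next, query the upper triangle of $\bm A$ on $S\times S$, keeping only real parts on the diagonal.
Let $\widetilde{\bm A}$ be the Hermitian matrix with these entries and with zeros outside $S\times S$.
The output is
\begin{equation}
    \bm N=f(\widetilde{\bm M}),\qquad
    \widetilde{\bm M}=\gamma\bm I+\bm D\widetilde{\bm A}\bm D.
\end{equation}
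If $\widetilde{\bm M}_S$ denotes the principal block on $S$, then
\begin{equation}
    \bm N=f(\widetilde{\bm M}_S)\oplus f(\gamma)\bm I_{n-s}.
    \label{eq:N}
\end{equation}
The algorithm therefore diagonalizes one $s\times s$ matrix and stores $S$, $f(\widetilde{\bm M}_S)$, and $f(\gamma)$.

\textit{Main result.}---
As in Ref.~\cite{IMY}, the error is measured against
\begin{equation}
    \nu=2\ope{\bm A}\ope{\bm D}\epsilon_D+\epsilon_A\flo{\bm D}^2.
\end{equation}
To explain the argument, let $\bm X=\bm{DAD}$, let $\bm P$ project onto the heavy coordinates, and let $g(x)=f(\gamma+x)-f(\gamma)$.
Both $\bm X$ and $g(\bm X)$ are small on the discarded coordinates.
Since they commute, the commutator of their compressions is a sum of products of \emph{two} small blocks.
The error $\bm Pg(\bm X)\bm P-g(\bm{PXP})$ thus almost commutes with $\bm{PXP}$, so it suffices to test it on approximate eigenvectors of $\bm{PXP}$.
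On such vectors the scalar Lipschitz condition is enough.
Appendix~\ref{app:compression} carries this out, and Appendix~\ref{app:main} deduces the following theorem.

\begin{theorem}[Diagonal truncation without a logarithmic factor]
\label{thm:main}
Let $f$ be $L$-Lipschitz on
\begin{equation}
    \mathfrak F=[\lambda_{\min}(\bm M)-\nu,\lambda_{\max}(\bm M)+\nu].
\end{equation}
The algorithm above returns $\bm N$ in the form~\eqref{eq:N}, with $s\leq\flo{\bm D}^2/\epsilon_D^2$.
With probability at least $1-\delta_D-h(h+1)\delta_A/2$, we have $s=h$ and
\begin{equation}
    \ope{f(\bm M)-\bm N}\leq5L\nu.
    \label{eq:main}
\end{equation}
Its runtime is
\begin{align}
    &O\left[\mathbf{sq}(\bm D)+\mathbf q_{\epsilon_A,\delta_A}(\bm A)+1\right]\notag\\
    &\qquad\times\tO\left[\left(\frac{\flo{\bm D}}{\epsilon_D}\right)^{6}\log\frac1{\delta_D}\right].
    \label{eq:runtime}
\end{align}
\end{theorem}

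This contains Theorem~1 of Ref.~\cite{IMY}, whose error bound is $C[1+\log(1+s)]L\nu$.
The success probability is written there in terms of the random size $s$, which equals $h$ when the sampling succeeds.

\textit{Optimized random features.}---
We now turn to the sampling problem of Refs.~\cite{YSSK,IMY}.
Let $\bm F$ be the unitary Fourier transform on $\mathcal X=\{0,\ldots,G-1\}^D$, with entries $n^{-1/2}e^{-2\pi\mathrm i\,x\cdot y/G}$, where $n=G^D$.
The input consists of spectral weights $Q:\mathcal X\to[0,\infty)$ with maximum $Q_{\max}$ and a probability distribution $q$ on $\mathcal X$.
We write $\bm Q$ and $\bm q$ for the corresponding diagonal matrices.
The kernel $\bm k=\bm F^\dagger\bm Q\bm F$ is real and symmetric in this setting.
The optimized distribution is
\begin{equation}
    \mathcal D_\epsilon(x)\propto
    \langle\phi_x|\left(\epsilon\bm I+\sqrt{\bm q}\,\bm k\sqrt{\bm q}\right)^{-1}|\phi_x\rangle,
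\end{equation}
where $|\phi_x\rangle=\sqrt{\bm q}\,\bm F\sqrt{\bm Q}\,|x\rangle$.
Appendix~\ref{app:sampler} combines Theorem~\ref{thm:main} with the entry estimation and rejection sampling of Ref.~\cite{IMY} to prove the following.

\begin{theorem}[Sampling optimized features]
\label{thm:sampler}
Suppose that $\bm k(0,0)\geq c$ for a known constant $c>0$, that $0<\epsilon\leq\min\{Q_{\max},\sqrt{Q_{\max}}\}$, and that $\delta\in(0,1)$.
Given $Q_{\max}$, entry queries to $\bm Q$ at cost $\mathbf q(\bm Q)$, and $\mathrm{SQ}(\sqrt{\bm q})$, a classical algorithm samples within total variation distance $\delta$ of $\mathcal D_\epsilon$ in time
\begin{align}
    &O\left[D\polylog G+\mathbf q(\bm Q)+\mathbf{sq}(\sqrt{\bm q})\right]\notag\\
    &\qquad\times\tO\left[\left(\frac{Q_{\max}}{\epsilon}\right)^{12}\frac1{\delta^6}\right].
    \label{eq:sampler-runtime}
\end{align}
\end{theorem}

Theorem~2 of Ref.~\cite{IMY} states the exponent $18$ in place of $12$.
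This difference comes from counting the costs more tightly and does not depend on the improved error bound.

\textit{Conclusion.}---
We have proved the diagonal-truncation theorem by elementary matrix analysis, with an explicit error constant that is independent of the block size.
The proof exploits the fact that truncation is a compression, which a general perturbation bound ignores.
The compression estimate holds for every orthogonal projection, so it also applies when the retained subspace is not spanned by coordinates.

\appendix

\section{Preliminaries}

\subsection{Notation and cost model}

We write $\|\bm v\|$ for the Euclidean norm and $[\bm X,\bm Y]=\bm{XY}-\bm{YX}$.
A scalar added to a matrix stands for that multiple of $\bm I$.
Costs follow Ref.~\cite{IMY}: arithmetic and evaluations of $f$ take unit time, and diagonalizing an $s\times s$ Hermitian matrix takes time $O(s^3)$.
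The symbol $\tO$ hides logarithmic factors and additive constants.

\subsection{Lipschitz functions of matrices}

Let $g:\mathbb R\to\mathbb R$ be $L$-Lipschitz and let $\bm X$ be Hermitian.
Expanding $\bm v$ in an orthonormal eigenbasis of $\bm X$ gives
\begin{equation}
    \|(g(\bm X)-g(t))\bm v\|\leq L\|(\bm X-t)\bm v\|
    \quad(t\in\mathbb R).
    \label{eq:basic}
\end{equation}
If $\bm Y$ is Hermitian and $\bm Y\bm v=t\bm v$, this reads
$\|(g(\bm X)-g(\bm Y))\bm v\|\leq L\|(\bm X-\bm Y)\bm v\|$.
Squaring and summing over an orthonormal eigenbasis of $\bm Y$ recovers the classical inequality~\cite{Kittaneh}
\begin{equation}
    \flo{g(\bm X)-g(\bm Y)}\leq L\flo{\bm X-\bm Y}.
    \label{eq:frobenius}
\end{equation}

\section{Compression of a Lipschitz matrix function}
\label{app:compression}

This appendix proves the estimate that replaces Eq.~\eqref{eq:AP}.

\begin{lemma}
\label{lem:compression}
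Let $\bm X$ be Hermitian, let $\bm P$ be an orthogonal projection, and put $\Pp=\bm I-\bm P$.
If $\ope{\bm X\Pp}\leq\eta$ and $g:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then
\begin{equation}
    \ope{g(\bm X)-g(\bm{PXP})}\leq10L\eta.
\end{equation}
\end{lemma}

\begin{proof}
The case $L\eta=0$ is trivial.
Otherwise, replace $\bm X$ by $\bm X/\eta$ and $g(x)$ by $(g(\eta x)-g(0))/(L\eta)$, so that $L=\eta=1$ and $g(0)=0$.
Define the Hermitian matrices
\begin{equation}
    \bm Y=\bm{PXP},\qquad \bm T=\bm Pg(\bm X)\bm P-g(\bm Y).
\end{equation}
Equation~\eqref{eq:basic} at $t=0$ gives $\ope{g(\bm X)\Pp}\leq1$ and $g(\bm Y)\Pp=0$.
Hence $\bm T=\bm P(g(\bm X)-g(\bm Y))\bm P$, and
\begin{equation}
    g(\bm X)-g(\bm Y)-\bm T=g(\bm X)\Pp+\Pp g(\bm X)\bm P
\end{equation}
has norm at most $2$.
It remains to show that $\ope{\bm T}\leq8$.

First, since $\bm X$ commutes with $g(\bm X)$,
\begin{equation}
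    [\bm T,\bm Y]=\bm{PX}\Pp g(\bm X)\bm P-\bm Pg(\bm X)\Pp\bm{XP}.
    \label{eq:commutator}
\end{equation}
Writing $\Pp=\Pp\Pp$ in each term shows that $\ope{[\bm T,\bm Y]}\leq2$.

Second, let $t\in\mathbb R$ and $\bm v=\bm{Pv}$.
Then $\|(\bm X-\bm Y)\bm v\|=\|\Pp\bm{Xv}\|\leq\|\bm v\|$.
Applying Eq.~\eqref{eq:basic} to both $\bm X$ and $\bm Y$, we obtain
\begin{align}
    \|\bm{Tv}\|&\leq\|(\bm X-t)\bm v\|+\|(\bm Y-t)\bm v\|\notag\\
    &\leq\|\bm v\|+2\|(\bm Y-t)\bm v\|\notag\\
    &\leq3\|(\bm Y-t+\mathrm i)\bm v\|,
\end{align}
because $\|(\bm Y-t+\mathrm i)\bm v\|^2=\|(\bm Y-t)\bm v\|^2+\|\bm v\|^2$.
The resolvent $\bm R_t=(\bm Y-t-\mathrm i)^{-1}$ commutes with $\bm P$ and has norm at most $1$.
Taking $\bm v=\bm R_t^\dagger\bm{Pu}$ for arbitrary $\bm u$ gives
$\ope{\bm R_t\bm T}=\ope{\bm T\bm R_t^\dagger}\leq3$.

Finally, the identity $\bm R_t\bm T-\bm T\bm R_t=\bm R_t[\bm T,\bm Y]\bm R_t$ yields
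\begin{equation}
    \bm R_t^2\bm T=\left(\bm R_t\bm T+\bm R_t^2[\bm T,\bm Y]\right)\bm R_t.
\end{equation}
The bracket has norm at most $3+2$, so
\begin{equation}
    \|\bm R_t^2\bm{Tu}\|^2\leq25\|\bm R_t\bm u\|^2
\end{equation}
for every $\bm u$ and $t$.
Expand both sides in an orthonormal eigenbasis of $\bm Y$ and integrate over $t\in\mathbb R$.
Since $\int(1+t^2)^{-2}dt=\pi/2$ and $\int(1+t^2)^{-1}dt=\pi$, the result is
\begin{equation}
    \frac\pi2\|\bm{Tu}\|^2\leq25\pi\|\bm u\|^2.
\end{equation}
Thus $\ope{\bm T}\leq\sqrt{50}<8$.
\end{proof}

\begin{remark}[Relation to known estimates]
\label{rem:zygmund}
Equation~\eqref{eq:commutator} is the familiar identity that expresses a commutator of Toeplitz operators through Hankel operators, and the average over $t$ is in the spirit of IMS localization~\cite{Simon}.
The operator Zygmund inequality~\cite{AP10}, which we do not use, bounds the norm of $g(\bm X_0+\bm E)-2g(\bm X_0)+g(\bm X_0-\bm E)$ by $CL\ope{\bm E}$ for Hermitian $\bm X_0$ and $\bm E$.
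If these are the block-diagonal and off-diagonal parts of $\bm X$, the $\bm P$-corner of that matrix is $2\bm T$.
This gives Lemma~\ref{lem:compression} with an unspecified constant.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We treat the success probability, the error, and the runtime in turn.

We always have $s\leq h\leq K$, since $S\subseteq H$ and $h\epsilon_D^2\leq\flo{\bm D}^2$.
A given index of $H$ is missed with probability at most $(1-1/K)^r\leq\delta_D/K$.
By the union bound, with probability at least $1-\delta_D-h(h+1)\delta_A/2$, we have $S=H$ and every queried entry is accurate to $\epsilon_A$.
We work on this event.

Let $\bm P$ project onto the coordinates in $S$, and put
\begin{equation}
    \bm X=\bm{DAD},\quad\bm Y=\bm{PXP},\quad
    \widetilde{\bm Y}=\bm D\widetilde{\bm A}\bm D.
\end{equation}
We have $\ope{\bm D\Pp}\leq\epsilon_D$, and the $(i,j)$ entry of $\bm Y-\widetilde{\bm Y}$ has modulus at most $\epsilon_Ad_id_j$.
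Therefore
\begin{align}
    \ope{\bm X\Pp}&\leq\eta:=\ope{\bm A}\ope{\bm D}\epsilon_D,\\
    \flo{\bm Y-\widetilde{\bm Y}}&\leq\epsilon_A\flo{\bm D}^2.
\end{align}
Since $\bm X-\bm Y=\bm X\Pp+\Pp\bm{XP}$, it follows that $\ope{\bm M-\widetilde{\bm M}}\leq\nu$.
The spectra of $\bm M$ and $\widetilde{\bm M}$ thus lie in $\mathfrak F$.

Let $g(x)$ be the value of $f$ at the point of $\mathfrak F$ nearest to $\gamma+x$.
Then $g$ is $L$-Lipschitz on $\mathbb R$, with $g(\bm X)=f(\bm M)$ and $g(\widetilde{\bm Y})=\bm N$.
Lemma~\ref{lem:compression} and Eq.~\eqref{eq:frobenius} give
\begin{align}
    &\ope{f(\bm M)-\bm N}\notag\\
    &\quad\leq\ope{g(\bm X)-g(\bm Y)}+\flo{g(\bm Y)-g(\widetilde{\bm Y})}\notag\\
    &\quad\leq10L\eta+L\epsilon_A\flo{\bm D}^2\leq5L\nu.
\end{align}

The algorithm makes $O(r+1)$ calls to $\mathrm{SQ}(\bm D)$ and at most $s^2$ queries to $\bm A$.
Sorting the samples and computing $f(\widetilde{\bm M}_S)$ take time $\tO(r+s^3)$.
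Since $s\leq K$, this proves Eq.~\eqref{eq:runtime}.
\end{proof}

The sparse access to $\bm N$ provided in Ref.~\cite{IMY} is also unchanged.
Once the nonzero positions in each row of $f(\widetilde{\bm M}_S)$ are listed, a binary search in $S$ answers an entry or position query in time $O(\log(2+s))$.

\begin{remark}[Sharpness]
For this algorithm, Eq.~\eqref{eq:main} is optimal up to the constant.
Take $f(x)=x$, $\bm D=\operatorname{diag}(1,d)$ with $0<d<\epsilon_D\leq1$, and
$\bm A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, with exact answers to queries.
The error is $d$, and $d/\nu\to1/2$ as $d\to\epsilon_D$ and $\epsilon_A\to0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:sampler}}
\label{app:sampler}

We follow the sampling scheme of Ref.~\cite{IMY}, but clip the inverse function.
The acceptance probabilities are then valid even when the matrix approximation fails.

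\begin{proof}
Let $\kappa=Q_{\max}/\epsilon$.
The hypotheses give $\kappa\geq1$ and $Q_{\max}\leq\kappa^2$.
Take $\bm D=\sqrt{\bm q}$, $\bm A=\bm k/\epsilon$, and $\gamma=1$.
Then $\flo{\bm D}=1$ and $0\leq\bm A\leq\kappa\bm I$, so the spectrum of $\bm M$ lies in $[1,2\kappa]$.
The function
\begin{equation}
    f(x)=1/\min\{\max\{x,1\},2\kappa\}
\end{equation}
is $1$-Lipschitz, takes values in $[1/(2\kappa),1]$, and satisfies $f(\bm M)=\bm M^{-1}$.
Apply Theorem~\ref{thm:main} with
\begin{equation}
    \epsilon_D=\frac{\delta}{120\kappa^2},\quad
    \epsilon_A=\frac{\delta}{60\kappa},\quad
    \delta_D=K^2\delta_A=\frac\delta6,
\end{equation}
where $K=\epsilon_D^{-2}=\Theta(\kappa^4/\delta^2)$.
With probability at least $1-\delta/3$,
\begin{equation}
    \ope{\bm M^{-1}-\bm N}\leq\frac{\delta}{6\kappa}.
    \label{eq:good}
\end{equation}

To implement the queries to $\bm A$, note that $\bm A(\alpha,\beta)$ is the mean of
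$\epsilon^{-1}Q(y)\cos(2\pi y\cdot(\alpha-\beta)/G)$ over uniform $y\in\mathcal X$.
This variable lies in $[-\kappa,\kappa]$.
By Hoeffding's inequality~\cite{Hoeffding}, an average of $m$ independent copies errs by more than $\epsilon_A$ with probability at most $2\exp(-m\epsilon_A^2/(2\kappa^2))$.
Hence $m=\tO(K)$ copies suffice for each query.

We next describe the sampler.
Define unit vectors $\psi_x$ by $\psi_x(\alpha)=\sqrt{q(\alpha)}\,e^{-2\pi\mathrm i\,\alpha\cdot x/G}$, and put
\begin{align}
    a(x)&=\frac{Q(x)}{Q_{\max}}\langle\psi_x|\bm M^{-1}|\psi_x\rangle,\\
    b(x)&=\frac{Q(x)}{Q_{\max}}\langle\psi_x|\bm N|\psi_x\rangle.
\end{align}
Since $\phi_x=\sqrt{Q(x)/n}\,\psi_x$, we have $\mathcal D_\epsilon\propto a$.
By the range of $f$, both $a(x)$ and $b(x)$ always lie in $[Q(x)/(2\kappa Q_{\max}),1]$.
Draw $x$ uniformly and accept it with probability $b(x)$.
Return the first accepted point, or a fixed point if $J=\lceil2\kappa^3c^{-1}\ln(3/\delta)\rceil$ trials all fail.
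The mean of $Q$ is $\bm k(0,0)\geq c$, so each trial accepts with probability at least $c/(2\kappa^3)$.
All trials thus fail with probability at most $\delta/3$.

Given $\bm N$ and acceptance, the output has law $b/\|b\|_1$.
If Eq.~\eqref{eq:good} holds, then $|a(x)-b(x)|\leq(\delta/3)a(x)$ for every $x$, and so
\begin{equation}
    \frac12\left\|\frac{a}{\|a\|_1}-\frac{b}{\|b\|_1}\right\|_1
    \leq\frac{\|a-b\|_1}{\|a\|_1}\leq\frac\delta3.
\end{equation}
Adding the two failure probabilities bounds the total variation error by $\delta$.

Finally, measure time in units of the first factor in Eq.~\eqref{eq:sampler-runtime}.
As in Ref.~\cite{IMY}, one unit covers an oracle call, a uniform draw from $\mathcal X$, or the evaluation of a phase.
Constructing $\bm N$ costs $\tO(r+s^2m+s^3)=\tO(K^3)$.
Because $\bm N-\bm I$ is supported on $S\times S$, the value
$\langle\psi_x|\bm N|\psi_x\rangle=1+\langle\psi_x|(\bm N-\bm I)|\psi_x\rangle$
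costs $O(K^2)$ to compute, and there are at most $J=\tO(K)$ trials.
The total is $\tO(K^3)=\tO(\kappa^{12}/\delta^6)$.
\end{proof}

\end{document}
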